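# How Many Passes Does a Truncated Tensor SVD Need? Tight Bounds for Well-Separated Spectra and Limited Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithms for the truncated tensor SVD (t-SVD) are compared by their number of passes over the data. We bound this number while counting only what is read. An algorithm may adaptively fetch any word of a read-only $n\times n\times h$ tensor and process it in any way that its memory allows, so fractional passes are permitted.

Suppose that each entry has $W$ words of $b$ bits, and that every Fourier slice has $\sigma_R\ge1$ and $\sigma_{R+1}/\sigma_R\le2^{-1-b/g}$. We prove that computing the dominant right singular subspace to working precision takes between $\max\{\ln W-2,\,g/8\}$ and $\ln W+5g+3$ passes. If entries are read whole, it takes $\Theta(gW)$ passes. For whole entries we also obtain an exact count: a relative excess squared error of $\mathrm{poly}(nh)\,\tau^{2(2v-1)}$ at tubal rank $R$, where $\tau$ is the singular value ratio, is attainable in $v$ passes but not in $v-\varepsilon$.

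The lower bounds hold for fixed $W,g\ge2$, fixed $v$ and $\varepsilon$, large $n$, $R\le n/C$, $b\ge C\log(nh)$, and a memory of up to $c\min\{n,Rb\}nh$ words. If the data are read by pages, such as the fibers of a cubic tensor, the memory may be a small constant fraction of the tensor.

## 1. Introduction

The t-SVD [2] factors a third-order tensor as a matrix whose entries are tubes, and its truncation is a best approximation of a given tubal rank. When the tensor does not fit in memory, most of the cost of computing it lies in reading the data. Randomized subspace iteration [3, 4] needs only a few passes. Bjarkason [5] adapted it to any integer budget of passes for matrices, and Ahmadi-Asl, Phan and Cichocki [1] did so for tensors. These algorithms do not tell us how much reading is necessary.

Existing lower bounds leave this question open, for different reasons. Matrix–vector lower bounds [7–10] charge for products, although one pass can deliver two dependent products [5, 6] and an algorithm need not form products at all. Streaming bounds [11] prescribe the order of access. Pebbling and related bounds [12, 13] prescribe the arithmetic. Time–space tradeoffs that count outputs [14] give nothing once the memory can hold the answer.

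For unrestricted programs, superlinear bounds are known for certain decision problems [16, 17], and there are cell-probe bounds for a single matrix–vector product [18, 19]. To our knowledge, none of these results determines the cost of a chain of products or of an SVD.

Our contributions are the following. They concern fixed precision and gap parameters, large dimensions, words of at least logarithmic length, and limited memory, as specified in Section 3.

- For a well-separated spectrum, $W$-word accuracy costs $\ln W+O(1)$ passes, with leading constant one. Reading whole entries costs a number of passes proportional to $W$ (Theorem 1).
- For whole entries, the error exponent $2(2v-1)$ that appears in [1] costs exactly $v$ passes at the target rank. No fixed fraction of a pass can be saved (Theorem 2).
- Both results follow from a lower bound for chains of t-products that applies to each digit of the data separately and permits adaptive access to single words (Theorem 3). It also shows that well-conditioned linear systems need $\Omega(\log W)$ passes (Theorem 4).

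The main novelty lies in the lower bounds. Their proof borrows the classification of inputs by the time segments that read them [15–17], round-by-round induction as in pointer chasing [21], and pigeonholing over a large field as in cell sampling [18]. The upper bounds adapt known devices: fused products [5, 6], and the delayed use of low-order digits in online multiplication [22, 24] and variable-precision refinement [23]. Logarithmic lower bounds for online multiplication [25] require digits to be output in order. We impose no such requirement.

Section 2 fixes notation and Section 3 defines the cost model. Section 4 presents the algorithms and main theorems, Section 5 treats linear systems, and Section 6 concludes. All proofs are in the Appendix.

## 2. Preliminaries

We regard a tensor $X\in\mathbb R^{n_1\times n_2\times h}$ as a matrix of tubes, and a tube as an element of $\mathbb R[t]/(t^h-1)$. Matrices are the case $h=1$. The symbol $\log$ denotes the binary logarithm.

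**Definition 1 (t-product and transpose).** The t-product $X*Y$, also written $XY$, is the matrix product over this ring. The transpose $X^T$ transposes the matrix and substitutes $t^{-1}$ for $t$. A tensor $Q$ is orthonormal if $Q^T*Q=I$.

**Definition 2 (Fourier slices).** The slices $\widehat X^{(1)},\dots,\widehat X^{(h)}$ are obtained by evaluating $X$ at the $h$-th roots of unity. We put $\|X\|=\max_k\|\widehat X^{(k)}\|_2$.

The t-product acts slice by slice, and $\|X\|_F^2=h^{-1}\sum_k\|\widehat X^{(k)}\|_F^2$. The norm $\|\cdot\|$ is submultiplicative. If $n_1,n_2\le n$, then

$$\max|X_{ijk}|\le\|X\|\le nh\max|X_{ijk}|.$$

We write $\operatorname{orth}(Y)$ for the orthonormal factor in a t-QR decomposition of $Y$.

## 3. Tensor SVD and the cost of reading a tensor

Let $X$ be $n\times n\times h$. Its truncated t-SVD $X_{[R]}$ keeps the $R$ largest singular values $\sigma_1^{(k)},\dots,\sigma_R^{(k)}$ of each Fourier slice. Let $V_\star$ be its right factor. An algorithm returns an orthonormal tensor $Q\in\mathbb R^{n\times R\times h}$, and we set

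$$\tau=\max_k\frac{\sigma^{(k)}_{R+1}}{\sigma^{(k)}_R},\qquad \operatorname{dist}(Q)=\|Q*Q^T-V_\star*V_\star^T\|.$$

**Definition 3 (digit planes).** Let $b$ be even and let $\theta=2^{-b}$. A word is an integer of modulus less than $2^b$. A $W$-word tensor is stored as

$$X=\sum_{j=0}^{W-1}\theta^jX_j,$$

where the entries of each plane $X_j$ are words. The working precision is $\theta^W$.

**Definition 4 (algorithms and passes).** The data are read-only. An algorithm has a state of $S$ bits, including all counters, and free access to a random seed. The state and the seed determine whether it halts and which word it reads next. The new state is an arbitrary function of these and of the word read. The output is a function of the final state and the seed.

The number of passes is the worst-case number of words read, divided by $Wn^2h$. A *whole-entry* algorithm always reads the $W$ words of an entry together.

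A *page* is a fixed sequence of word addresses. An algorithm is *paged* if its run consists of complete scans of pages, chosen adaptively from a list of at most $3Wnh$ pages. This includes every fixed reading order, adaptive access to the rows and columns of a matrix, and adaptive access to all fibers when $h\ge n$.

**Definition 5 (limited memory).** An algorithm is *$c$-limited* if $S\le c\min\{n,Rb\}\,nhb$, or if it is paged and $S\le c\,n^2hb$.

One factor of the truncated t-SVD has $nRh$ entries, so even the first condition allows memory far larger than the output. We work in the range

$$n\ge C,\qquad 1\le R\le n/C,\qquad b\ge C\log(nh).\tag{1}$$

The tube length $h$ is otherwise arbitrary.

## 4. Pass-optimal computation of the t-SVD

The algorithm of [1] spends one pass on each product with $X$ or $X^T$. Reading by horizontal slices gives both products in one pass.

> **Algorithm 1: two products per pass** (after [5, 6])
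>
> *Input:* $X$, the tubal rank $R$, and the number of passes $v$.
>
> 1. Draw $\Omega\in\mathbb R^{n\times R\times h}$ with independent entries uniform on $\{1,\dots,3Rh\}$ in its first frontal slice and zeros elsewhere. Set $V=\Omega$.
> 2. Repeat $v$ times, without rounding:
>    - Set $Z=0$.
>    - For each $i$, read $X(i,:,:)$, set $Y(i,:,:)=X(i,:,:)*V$, and add $X(i,:,:)^T*Y(i,:,:)$ to $Z$.
>    - Set $V=Z$.
> 3. Return $\operatorname{orth}(Y)$ and $Q=\operatorname{orth}(V)$.

Much of this reading is unnecessary. Plane $j$ carries the weight $\theta^j$, so its products remain accurate enough until the iterates have gained about $j$ more digits. To state this precisely, let $\mathcal C(W,g)$ be the class of $W$-word tensors with

$$\min_k\sigma_R^{(k)}\ge1,\qquad \tau\le\tfrac12\theta^{1/g}.$$

On this class, $g$ products gain one word of accuracy.

> **Algorithm 2: harmonic reading schedule**
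>
> *Input:* $X\in\mathcal C(W,g)$ and the tubal rank $R$.
>
> 1. Obtain $U_0,V_0$ from Algorithm 1 with $v=2g+1$.
> 2. Put $d_j=\max\{1,g(j-2)\}$ and $r_j(s)=d_j\lfloor s/d_j\rfloor$.
> 3. For $s=0,\dots,gW-1$:
>    - For each $j$ such that $d_j$ divides $s$, scan $X_j$ once. Replace the record of plane $j$ by $U_s$, $V_s$, $X_j*V_s$ and $X_j^T*U_s$.
>    - With $r=r_j(s)$ in the $j$-th term, set
>      $$U_{s+1}=\operatorname{orth}\Big(\sum_j\theta^j(X_j*V_r)*V_r^T*V_s\Big),$$
>      $$V_{s+1}=\operatorname{orth}\Big(\sum_j\theta^j(X_j^T*U_r)*U_r^T*U_s\Big).$$
> 4. Return $Q=V_{gW}$.
>
> The stored copies of $U_s,V_s$ are rounded to multiples of $\theta^{W+4}$.

The cost of this schedule is a harmonic sum. Our main theorem shows that the sum cannot be avoided.

**Theorem 1 (passes for working precision).** Fix integers $W,g\ge2$. There are $c,C>0$, depending only on $W$ and $g$, such that the following holds under (1). Consider algorithms that achieve $\operatorname{dist}(Q)\le\theta^W$ with probability at least $2/3$ on every $X\in\mathcal C(W,g)$.

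(a) Algorithm 2 is such an algorithm. It is $c$-limited and uses at most $\ln W+5g+3$ passes.

(b) Every such $c$-limited algorithm uses at least $\max\{\ln W-2,\ g/8\}$ passes.

(c) Among $c$-limited whole-entry algorithms, $2gW$ passes suffice and $gW/8$ are necessary.

*Proof.* See Appendices A.1 and A.4. ∎

For $g=2$, for example, the optimum lies between $\ln W-2$ and $\ln W+13$.

For whole entries we can be exact. The error bounds in [1] contain the factor $\tau^{2(2v-1)}$. Their proof concerns the range of $(X^T*X)^v*\Omega$, which takes $2v$ products, so it does not establish this exponent for the $v$-pass algorithm of that paper. The next theorem determines what the exponent costs. Unlike the bounds in [1], it concerns an output of tubal rank $R$ and allows a polynomial prefactor.

**Theorem 2 (exact number of passes).** Fix integers $v\ge1$ and $W\ge2$, and numbers $a\ge7$ and $0<\varepsilon<1$. There are $c,C>0$, depending only on these, such that the following holds under (1). Consider the requirement that

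$$\|X-X*Q*Q^T\|_F^2\le\big(1+(nh)^a\tau^{2(2v-1)}\big)\|X-X_{[R]}\|_F^2\tag{2}$$

with probability at least $2/3$, for every $W$-word tensor with $\min_k\sigma_R^{(k)}>0$.

(a) Algorithm 1 is $c$-limited and meets the requirement in $v$ passes.

(b) No $c$-limited whole-entry algorithm meets it in $v-\varepsilon$ passes.

*Proof.* See Appendices A.1 and A.4. ∎

Both lower bounds come from a recurrence for the digits of a singular subspace. Let $x$ be an $m\times R\times h$ integer tensor, let $M_1,M_2,\dots$ be finitely many $m\times m\times h$ integer tensors, and let $\chi\in\{0,1\}$. Put $y_0=x$, $y_s=0$ for $s<0$, and $q_s=0$ for $s\le0$. For $s\ge1$ define

$$y_s=\sum_{j\ge1}M_j^Tq_{s-j},\qquad q_s=\sum_{j\ge1}M_jy_{s-j}-\chi\sum_{r+r'=s-1}q_r\,x^Ty_{r'}.\tag{3}$$

The dependency chain $y_0\to q_j\to y_{j+1}\to q_{2j+1}\to\cdots$ returns to $M_j$ every $j+1$ steps. We show that each return costs a full scan of $M_j$.

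**Theorem 3 (reads of one plane).** For every integer $L\ge2$ and every $0<\varepsilon<1$ there is $c_0>0$ with the following property. Let $m\ge1/c_0$ and $R\le c_0m$, and let $p>mh$ be prime. Let $x$ and at most $L$ tensors $M_1,M_2,\dots$ have independent entries uniform on $\{0,\dots,p-1\}$. Consider an algorithm reading these entries such that either

- $S\le c_0\min\{m,R\log p\}\,mh\log p$, or
- it scans pages from a list of at most $Lmh$ pages, and $S\le c_0m^2h\log p$.

Let $M_j$ be one of the tensors, and let $v\ge1$ satisfy $v(j+1)\le L$. Then the probability that the algorithm outputs $q_{v(j+1)-1}\bmod p$ after at most $(v-\varepsilon)m^2h$ reads of $M_j$ is at most $\varepsilon$. Reads of the other inputs are not counted.

*Proof.* See Appendices A.2 and A.3. ∎

A guessed solution of (3) can be verified in one pass, so the proof must use the order of the reads. The difficulty is that this order depends on the data. We observe it only on a sparse sample of tubes. The sample contains too much data to be memorized, but its reading pattern contains fewer bits than one iterate. We can therefore afford to guess the pattern, provided that the success probability for a fixed pattern is exponentially small.

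## 5. An application to linear systems

With $\chi=0$, the recurrence (3) describes the solution of a linear system. It therefore limits every limited-memory form of multiprecision iterative refinement on read-only data.

**Theorem 4.** Fix integers $W,g\ge2$. There are $c,C>0$ such that the following holds under (1) for even $n$. Consider systems $X*Z=F$, where $X$ is a $W$-word tensor with $\|I-X\|\le\frac12\theta^{1/g}$, and $F$ is a nonzero one-word $n\times R\times h$ tensor that may be read for free.

A deterministic $c$-limited algorithm finds $Z$ with relative error $\theta^W$ in the norm $\|\cdot\|$, using at most $\ln W+3g+2$ passes. Every $c$-limited algorithm that does so with probability at least $2/3$ needs at least $(\ln W-2)/4$ passes, even when $X=X^T$.

*Proof.* See Appendices A.1 and A.4. ∎

## 6. Conclusion and future work

For well-separated spectra and limited memory, the truncated t-SVD costs $\Theta(g+\ln W)$ passes with access to words and $\Theta(gW)$ passes with access to whole entries. The coefficient of $\ln W$ is sharp, and so is the pass count in Theorem 2.

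These results are asymptotic, and we make no claim about practical running times. The constants $c,C$ deteriorate quickly with the fixed parameters, and the hard tensors have $\tau$ at most inverse polynomial in $n$.

Tight bounds remain open for constant $\tau$ and for rapidly growing $W$. So does the case of larger memory with unpaged access. For a related single-product problem, better data-structure lower bounds would imply new results on matrix rigidity [20].

## Appendix

### A.1. Upper bounds

In a Fourier slice, split the SVD into its leading $R$ components $(\mathsf U_1,\Sigma_1,\mathsf V_1)$ and the remainder $(\mathsf U_2,\Sigma_2,\mathsf V_2)$. Every Fourier slice of $\Omega$ equals its first frontal slice. Put $\Omega_i=\mathsf V_i^*\Omega$.

**Lemma 1.** Let $n\ge3$ and $R\le n/2$. With probability at least $2/3$, in every slice $\Omega_1$ is invertible and $\Gamma=\Omega_2\Omega_1^{-1}$ satisfies $\|\Gamma\|_2^2\le(nh)^7$.

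*Proof.* Let $\omega$ be a column of $\Omega$. The distance from $\mathsf V_1^*\omega$ to the span of the other columns of $\Omega_1$ is at least $|u^*\omega|$, for a unit vector $u$ independent of $\omega$. Some coordinate of $u$ has modulus at least $n^{-1/2}$. Given the other coordinates of $\omega$, at most one value of this coordinate gives $|u^*\omega|<1/(2\sqrt n)$.

A union bound over $Rh$ columns and slices shows that all these distances are at least $1/(2\sqrt n)$ with probability at least $2/3$. Then $\|\Omega_1^{-1}\|_F^2\le4nR$. Since $\|\Omega\|_F^2\le9nR^3h^2$, the claim follows. ∎

We work on this event. For fixed parameters, all algorithms below store $O(nRh)$ numbers of $O(b)$ bits. Thus, for any given $c$, they are $c$-limited once $C$ is large.

**Proof of Theorem 2(a).** We use the structural argument of [3, 4]. In the right singular basis of a slice, the output has the range of $\binom IF$, where $F=\Sigma_2^{2v}\Gamma\Sigma_1^{-2v}$. Approximating $\Sigma$ by $\binom IF(\Sigma_1\ \ 0)$ bounds the squared error in this slice by

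$$\|\Sigma_2\|_F^2+\|F\Sigma_1\|_F^2\le\big(1+\tau^{4v-2}\|\Gamma\|_2^2\big)\|\Sigma_2\|_F^2 .$$

Summing over the slices gives (2). ∎

Call the *error* of an orthonormal tensor the largest tangent of a principal angle with the corresponding dominant subspace, taken over all slices. The left and right outputs of Algorithm 1 have errors at most $\tau^{2v-1}(nh)^{7/2}$ and $\tau^{2v}(nh)^{7/2}$. By (1) we may assume $100Wnh\theta\le1$. Taking $v=2gW$ therefore proves the upper bound in Theorem 1(c).

**Proof of Theorem 1(a).** Put $\varrho=\theta^{1/g}$. We show that $U_s$ and $V_s$, before rounding, have errors at most $\varrho^s$. The preceding bounds give the case $s=0$.

Suppose the claim holds up to $s$. The tensor orthonormalized to form $U_{s+1}$ is $XV_s+E$. Apart from rounding, plane $j$ contributes to $E$ only if $r=r_j(s)<s$. In that case $j\ge3$ and $r\ge s+1-g(j-2)$. Its contribution is at most

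$$\theta^j\|X_j\|\,\|(I-V_rV_r^T)V_s\|\le nh\theta^{j-1}\cdot2\varrho^r\le2nh\theta\varrho^{s+1}.\tag{4}$$

Rounding contributes at most $8(nh)^2\theta^{W+3}\le\varrho^{s+1}/50$. Hence $\|E\|\le\varrho^{s+1}/25$.

Let $\phi\le\pi/4$ be the largest principal angle of $V_s$ in a slice. Since $\sigma_R\ge1$, the new tangent is at most

$$\frac{\tau\sin\phi+\|E\|}{\cos\phi-\|E\|}\le\frac{0.5+0.06}{1-0.06}\,\varrho^{s+1}\le\varrho^{s+1}.$$

The argument for $V_{s+1}$ is the same. Thus $\operatorname{dist}(Q)\le\varrho^{gW}=\theta^W$.

Initialization takes $2g+1$ passes, and planes $0,1,2$ take at most $3g$ more. Plane $j\ge3$ is scanned $\lceil W/(j-2)\rceil$ times, at a cost of $1/W$ passes per scan. These scans total at most $\ln W+2$ passes. ∎

**Upper bound in Theorem 4.** Start from $Z_0=0$. With the same schedule and rounding, iterate

$$Z_{s+1}=Z_s+F-\sum_j\theta^jX_jZ_{r_j(s)}.$$

The exact solution has norm at least $1/2$. If the relative errors are at most $\varrho^r$ for all $r\le s$, the calculation in (4) bounds the next one by $\varrho^{s+1}/2+\varrho^{s+1}/25$. Thus $gW$ steps suffice, and no initialization is needed. ∎

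### A.2. Products with a partly known tensor

In A.2 and A.3 all arithmetic is modulo $p$. Put

$$\mathbb T=\mathbb F_p[t]/(t^h-1),\qquad\mu=mRh.$$

Since $p>h$, the ring $\mathbb T$ is a product of at most $h$ fields. Dimensions are over $\mathbb F_p$. The *density* of a set is its size divided by that of its ambient space. The coefficientwise bilinear form satisfies $\langle\phi,Az\rangle=\langle\phi z^T,A\rangle$.

Let $I,J\subseteq[m]$ and $0<\alpha\le1$. A set $B\subseteq I\times J\times\mathbb Z_h$ defines a bipartite graph whose edges are the tubes that meet $B$. Call $B$ an *$(\alpha,D)$-pattern* if

- all degrees are at most $D$,
- every row in $I$ has degree at least $\alpha D$, and
- every edge contains at least $\alpha h$ points of $B$.

We identify $\mathbb F_p^B$ with the matrices in $\mathbb T^{I\times J}$ supported on $B$. In the next two lemmas, $B$ is such a pattern and

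$$0<\delta\le1,\qquad\kappa=\kappa(\delta)=\alpha^3\delta^2/128,\qquad D\ge R/\kappa .$$

**Lemma 2.** Let $\mathcal K\subseteq\mathbb F_p^B$ be a subspace of codimension at most $\kappa Dmh$. The set of $z\in\mathbb T^{J\times R}$ for which $\mathcal Kz$ has codimension greater than $\delta\mu$ in $\mathbb T^{I\times R}$ has density at most $p^{-\kappa\mu}$.

*Proof.* Let $U=\mathcal K^\perp$. Let $U_i$ consist of the $i$-th rows of those elements of $U$ whose earlier rows vanish. Then $\sum_i\dim U_i=\dim U$.

Fix an exceptional $z$, and put

$$\Phi=(\mathcal Kz)^\perp=\{\phi:(\phi z^T)|_B\in U\}.$$

Define $\Phi_i\subseteq\mathbb T^{1\times R}$ in the same way as $U_i$. Write $B^i$ for the part of $B$ in row $i$. Every $f\in\Phi_i$ satisfies $(fz^T)|_{B^i}\in U_i$.

Since $\dim\Phi>\delta\mu$, more than $\delta m/2$ rows have $\dim\Phi_i\ge\delta Rh/2$. Fewer than $\delta m/4$ rows have $\dim U_i>\alpha^2\delta Dh/8$. Hence there is a set $I'$ of more than $\delta m/4$ rows with

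$$\dim\Phi_i\ge\delta Rh/2,\qquad\dim U_i\le\alpha^2\delta Dh/8.\tag{5}$$

For $i\in I'$ there is $F_i\in\mathbb T^{R\times R}$ whose rows lie in $\Phi_i$ and generate the same $\mathbb T$-module as $\Phi_i$. Indeed, choose the rows at random. In each field factor, the Schwartz–Zippel lemma applied to a minor shows that they fail to span with probability at most $R/p$, and $Rh<p$. Row and column ranks agree in each factor, so $\dim F_i\mathbb T^R\ge\delta Rh/2$. Moreover,

$$\text{every row of }F_iz^T,\text{ restricted to }B^i,\text{ lies in }U_i.\tag{6}$$

Next, choose $k=\lceil\alpha\delta m/(8D)\rceil$ rows of $I'$ in sequence, so that each has at least $\alpha D/2$ neighbors not adjacent to an earlier one. This is possible for the following reason. After $k'<k$ choices, the covered columns meet at most $k'D^2$ edges. Hence at most $2k'D/\alpha<\delta m/4$ rows have more than $\alpha D/2$ covered neighbors.

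There are at most $(mp^{R^2h})^k\le p^{2R^2hk}$ choices of these rows and matrices. Fix one choice with the stated dimension and neighbor properties, and now let $z$ be uniform.

Each column of $F_iz^T$ is uniform on $F_i\mathbb T^R$. This space is invariant under cyclic shifts of the tubes. Take a maximal set of coordinates that are linearly independent on it. All shifts of this set are also independent. By averaging, some shift has at least an $\alpha$ fraction of its coordinates within any prescribed set of at least $\alpha h$ tube positions. Thus each new neighbor of $i$ contributes at least $\alpha\delta Rh/2$ dimensions after restriction to $B^i$.

Condition on the rows of $z$ indexed by previously covered columns. These determine the earlier conditions (6). The restriction of $F_iz^T$ is then uniform on an affine space of dimension at least $\alpha^2\delta DRh/4$. By (5), condition (6) has conditional probability at most $p^{-\alpha^2\delta DRh/8}$.

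Since $2R\le\alpha^2\delta D/16$, the union bound gives probability at most $p^{-\alpha^2\delta DRhk/16}\le p^{-\kappa\mu}$. ∎

**Lemma 3.** Let $A$ be uniform on a subset of $\mathbb F_p^B$ of density at least $\zeta$. Let $(z,\mathcal L)$ be independent of $A$, where $\mathcal L\subseteq\mathbb T^{I\times R}$ always has density at most $p^{-2\delta\mu}$. Suppose that $z$ lies in any fixed set of density at most $p^{-\kappa\mu}$ with probability at most $\rho$. Then

$$\Pr(Az\in\mathcal L)\le\zeta^{-R/(\kappa D)}\big(\rho+p^{-\delta\mu}\big).$$

*Proof.* Take $K=\lceil\kappa D/R\rceil$ independent copies $(z_k,\mathcal L_k)$, and let $A'$ be uniform on all of $\mathbb F_p^B$. By Jensen's inequality,

$$\Pr(Az\in\mathcal L)^K\le\zeta^{-1}\Pr(A'z_k\in\mathcal L_k\text{ for all }k\le K).$$

Condition on the first $k-1$ copies and their products with $A'$. Then $A'$ is uniform on a coset of a subspace of codimension at most $(K-1)\mu\le\kappa Dmh$. By Lemma 2, $z_k$ is exceptional for this subspace with probability at most $\rho$. Otherwise $A'z_k$ is uniform on an affine space of codimension at most $\delta\mu$, and it lies in $\mathcal L_k$ with probability at most $p^{-\delta\mu}$. Multiply these bounds and take the $K$-th root. ∎

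### A.3. Proof of Theorem 3

Suppose that the event in the theorem has probability greater than $\varepsilon$. Fix a seed for which this remains true. Call the scalar entries of $M_j$ *cells*. Throughout, $m$ is sufficiently large in terms of $L$ and $\varepsilon$.

**Step 1: segments and types.** Put

$$\eta=\frac{\varepsilon}{2v},\qquad\ell=\lceil16v^2/\eta^2\rceil,\qquad T=v\ell,\qquad\beta=\eta2^{-T-2}.$$

Cut the run into segments. Each ends after $\lfloor(1-2\eta)m^2h/\ell\rfloor+1$ reads of cells, or when the algorithm halts. A run within the budget halts by segment $T$, and we pad it with empty segments if necessary.

Group the segments into $v$ consecutive *windows* of $\ell$ segments each. A segment reads at most a $1/\ell$ fraction of the cells, and a window reads at most a $1-\eta$ fraction. The *type* of a cell is the set of segments that read it.

For a run within the budget, we choose pairwise disjoint types $\mathcal T_1,\dots,\mathcal T_v$, each of size at most $4v/\eta$, such that $\mathcal T_i$ avoids window $i$. At stage $i$, discard the following cells:

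- those read in window $i$, a fraction of at most $1-\eta$;
- those whose type has more than $4v/\eta$ elements, a fraction of at most $\eta/4$;
- those read in a segment of an earlier chosen type, a fraction of at most $4v^2/(\eta\ell)\le\eta/4$.

A fraction of at least $\eta/2$ remains. Some remaining type $\mathcal T_i$ is therefore shared by a fraction of at least $2\beta$ of all cells. Let $E_i$ be the set of tubes containing at least $\beta h$ cells of this type. Then $|E_i|\ge\beta m^2$.

**Step 2: a sparse sample.** Let $D$ be an integer with $2v/\beta^2\le D\le m$, to be chosen in Step 5. Let $G\subseteq[m]^2$ be the union of $D$ distinct random cyclic diagonals, independent of the input. It is a $D$-regular bipartite graph. By Chebyshev's inequality, with probability at least $1-v/(\beta^2D)\ge1/2$,

$$|E_i\cap G|\ge\beta Dm/2\quad\text{for all }i.\tag{7}$$

Assume (7). We select pairwise disjoint row sets $I_i$ and pairwise disjoint column sets $J_i$, of sizes

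$$|J_1|=\lfloor\beta m/16\rfloor,\qquad|I_i|=\lceil\beta|J_i|/8\rceil,\qquad|J_{i+1}|=\lfloor|I_i|/2\rfloor.$$

These sizes total at most $\beta m/4$. Deleting the previously selected rows and columns therefore leaves at least $\beta Dm/4$ edges of $E_i\cap G$.

Let $J_i$ consist of the unused columns of largest remaining degree. They carry at least $\beta D|J_i|/4$ edges. Degrees are at most $D$, so at least $\beta|J_i|/8$ unused rows each have at least $\beta D|J_i|/(8m)$ of these edges. Choose $I_i$ among those rows.

Let $B_i$ consist of the cells of type $\mathcal T_i$ in the tubes of $E_i\cap G\cap(I_i\times J_i)$. There is $\alpha>0$, depending only on $L$ and $\varepsilon$, such that every $B_i$ is an $(\alpha,D)$-pattern and $|I_i|\ge\alpha m$.

Make all choices by a fixed rule, and call $(\mathcal T_i,I_i,J_i,B_i)_{i\le v}$ the *schedule*. For fixed $G$, the number $N$ of schedules satisfies

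$$N\le2^{v(T+2m+Dmh)}\le2^{4vDmh}.\tag{8}$$

For a paged algorithm, the cells read in a segment form a union of complete pages and at most two fragments. A fragment is specified by its page and by two positions among at most $vm^2h$ reads of cells. There are thus at most $2^{2Lmh}$ possibilities per segment, and

$$N\le2^{2LTmh}.\tag{9}$$

**Step 3: fixing the schedule.** We also require that

$$w\mapsto M_1[I,J]^Tw\ \text{ is onto whenever }|I|\ge\alpha m\text{ and }|J|\le|I|/2.\tag{10}$$

In one field factor, for one pair $I,J$, this fails with probability at most $p^{|J|-|I|}$. The total failure probability is at most $4^mhp^{-\alpha m/2}\le\varepsilon/2$.

By averaging, we can fix $G$ and one schedule so that, with probability at least $\varepsilon/(4N)$, the algorithm succeeds within the budget, has this schedule, and (10) holds. Next, fix all entries of $M_1,M_2,\dots$ outside $B_1\cup\dots\cup B_v$ without decreasing that probability.

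The remaining variables are $x$ and the parts $A_i\in\mathbb F_p^{B_i}$ of $M_j$. They are independent and uniform. The blocks $M_1[I_i,J_{i+1}]$ meet no $B_k$, so they are fixed, and they satisfy (10).

Abort the run if a segment outside $\mathcal T_i$ attempts to read $B_i$, for any $i$. Let $\pi_e$ be the state after segment $e$, or a special symbol if the run has been aborted. Runs with the fixed schedule are not aborted. Hence

$$\pi_T\text{ yields the correct output with probability at least }\varepsilon/(4N).\tag{11}$$

Given $x$, each transition $\pi_{e-1}\to\pi_e$ now depends on at most one $A_i$. No transition in window $i$ depends on $A_i$.

**Step 4: progress in one window.** Put $s_i=i(j+1)-1$ and

$$w_i=A_iy_{s_i-j}\in\mathbb T^{I_i\times R}.$$

The *view* $\mathcal V_i$ consists of

$$x,\qquad(A_k)_{k\ne i},\qquad\pi_1,\dots,\pi_{i\ell},\qquad(y_r)_{r\le s_i},\qquad(q_r)_{r<s_i}.$$

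By (3), it determines $q_{s_i}-w_i$, where $w_i$ is extended by zeros.

Let $f_i(\delta)$ be the largest value of $\Pr(w_i\in\mathcal L(\mathcal V_i))$ over all rules assigning to the view a set $\mathcal L$ of density at most $p^{-\delta\mu}$. Put $f_0(\delta)=p^{-\delta\mu}$ and $\Xi=(2^S+1)^Tp^{4L\mu}$. We claim that, for $0\le i<v$ and $D\ge R/\kappa$ with $\kappa=\kappa(\delta)$,

$$f_{i+1}(2\delta)\le p^{-\mu}+(\Xi p^\mu)^{R/(\kappa D)}\big(f_i(\kappa)+p^{-\delta\mu}\big).\tag{12}$$

For $i=0$, the view $\mathcal V_1$ is independent of $A_1$, and $y_0=x$ is uniform. Lemma 3 applies with $\zeta=1$.

Now let $i\ge1$ and write $s=s_i$. In (3), the tensor $A_k$ occurs only in rows $I_k$ of the equation for $q_r$, and in rows $J_k$ of the equation for $y_r$. The term containing $\chi$ acts on the earlier $q$'s row by row.

Let $\mathcal H$ be the view $\mathcal V_i$ with $A_{i+1}$ removed and the following products added:

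$$A_{i+1}y_r\quad(0\le r\le s),\qquad A_{i+1}^Tq_r\quad(1\le r\le s+1).$$

It has four properties.

1. *$\mathcal H$ is a function of $\mathcal V_i$.* Only the products with $q_s$ and $q_{s+1}$ need checking. They use rows $I_{i+1}$ of these tensors. By (3), those rows can be computed successively from $(y_r)_{r\le s}$ and $(q_r)_{r<s}$ without using $A_i$.

2. *Given $x$ and the other $A_k$, the values of $\mathcal H$ partition the pairs $(A_i,A_{i+1})$ into at most $\Xi$ product sets.* A value is attained exactly when its recorded states obey the transitions, its recorded iterates obey (3), and its added products are correct. Substitute the recorded values in these conditions. Each transition and each row of (3) then involves at most one of $A_i,A_{i+1}$. By the argument for property 1, the added products involve only $A_{i+1}$. At most $T$ states and $4L$ arrays of $\mu$ field elements are recorded, which gives the count.

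3. *$\mathcal V_{i+1}$ is a function of $\mathcal H$ and $A_i$.* Window $i+1$ does not depend on $A_{i+1}$. The iterates $y_r$ with $r\le s+j+1$, and $q_r$ with $r\le s+j$, use $A_{i+1}$ only through the added products.

4. *For $z=y_{s+1}|_{J_{i+1}}$, the difference $z-M_1[I_i,J_{i+1}]^Tw_i$ is a function of $\mathcal H$.* Indeed, $\mathcal H$ determines $q_s-w_i$ and all earlier $q_r$. In rows $J_{i+1}$ of the equation for $y_{s+1}$, the tensor $A_i$ does not occur, and the product with $A_{i+1}^T$ is recorded.

The product sets whose second factor has density below $(\Xi p^\mu)^{-1}$ have total probability at most $p^{-\mu}$. Condition on any other value of $\mathcal H$. By properties 2–4, $A_{i+1}$ is uniform on that second factor and independent of $(z,\mathcal L(\mathcal V_{i+1}))$. Also $w_{i+1}=A_{i+1}z$.

We may therefore apply Lemma 3 with $\rho=\rho(\mathcal H)$, the largest conditional probability that $z$ lies in a set of density at most $p^{-\kappa\mu}$. Pull a maximizing set back through the affine map in property 4. This map is onto by (10), so the preimage has the same density. By property 1, the preimage is a function of $\mathcal V_i$. Hence $\mathbb E\rho(\mathcal H)\le f_i(\kappa)$, and averaging proves (12).

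**Step 5: parameters.** Put $\delta_v=\alpha$, $\delta_{i-1}=\kappa(\delta_i/2)$ and $\gamma=\delta_0$. These constants do not depend on $D$. Choose $D=m$ in the paged case, and otherwise

$$D=\min\Big\{m,\Big\lfloor\frac{\gamma R\log p}{16v}\Big\rfloor\Big\}.$$

By (8) or (9), we have $N\le p^{\gamma\mu/4}$.

Since $p>m\ge1/c_0$ and $R\le c_0m$, taking $c_0$ small makes $D/R$ larger than any prescribed constant. All earlier lower bounds on $D$ then hold. Together with the memory assumption, a small enough $c_0$ also ensures

$$T(S+1)+(4L+1)\mu\log p\le\frac{\gamma^2}{4v}Dmh\log p.$$

Consequently, with $\delta=\delta_{i+1}/2$, the multiplier in (12) is at most $p^{\gamma\mu/(4v)}$. Induction gives

$$f_v(\alpha)\le3^vp^{-3\gamma\mu/4}.$$

A single point of $\mathbb T^{I_v\times R}$ has density at most $p^{-\alpha\mu}$. The view $\mathcal V_v$ contains $\pi_T$ and determines $q_{s_v}-w_v$. Thus (11) gives

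$$f_v(\alpha)\ge\frac\varepsilon4\,p^{-\gamma\mu/4}.$$

For large $m$ these two bounds contradict each other. ∎

### A.4. From the recurrence to the t-SVD

We return to real arithmetic. Let $u\ge2$ be an integer, and let $\vartheta=2^{-b'}$ with $b'$ even. Let $p>\max\{nh,100\}$ be a prime with $\vartheta\le p^{-100u}$. Take $m\le n$, let $x$ and the $M_j$ have entries in $\{0,\dots,p-1\}$, and put $M=\sum_j\vartheta^jM_j$.

**Lemma 4.** The series $q=\sum_s\vartheta^sq_s$ and $y=\sum_s\vartheta^sy_s$ converge and satisfy

$$y=x+M^Tq,\qquad q=My-\chi\vartheta\,qx^Ty,\qquad\|q\|\le1,\qquad\|y\|\le2p^2.\tag{13}$$

Any $\tilde q$ with $\|\tilde q-q\|\le\vartheta^{u-1}/5$ determines $q_1,\dots,q_{u-1}$.

*Proof.* We have $\|x\|,\|M_j\|\le p^2$. Replace $\vartheta$ by a complex variable $\lambda$ with $|\lambda|\le p^{-5}$, interpreting $M^T$ as $\sum_j\lambda^jM_j^T$. Then $\|M\|,\|M^T\|\le2p^2|\lambda|$.

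Substitute the first equation of (13) into the second. On the ball $\|q\|\le1$ we have $\|y\|\le2p^2$. The resulting map has values of norm at most $6p^4|\lambda|<1$, and Lipschitz constant at most $1/10$.

Its fixed point is a uniform limit of polynomials in $\lambda$, so it is holomorphic. Its Taylor coefficients satisfy (3), and Cauchy's estimate gives $\|q_s\|\le p^{5s}$. For $s\le u-1$ it follows that

$$\Big\|\vartheta^{-s}\Big(\tilde q-\sum_{r<s}\vartheta^rq_r\Big)-q_s\Big\|\le\frac15+2\vartheta p^{5u}<\frac12.$$

The tensors $q_s$ have integer entries, so successive rounding recovers them. ∎

**Lemma 5.** Let $m=n-R$, $\chi=1$ and $\xi=\sqrt\vartheta$, and put

$$X=\begin{pmatrix}I_R&0\\ \xi x&M^T\end{pmatrix}.\tag{14}$$

Every Fourier slice has $\sigma_R\ge1$ and $\sigma_{R+1}\le p^3\vartheta$. Any orthonormal $Q$ with $\operatorname{dist}(Q)\le\vartheta^{u-1/2}/10$ determines $q_1,\dots,q_{u-1}$.

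*Proof.* The first $R$ rows give $\sigma_R\ge1$. Setting the block $M^T$ to zero leaves rank $R$, so $\sigma_{R+1}\le\|M\|\le p^3\vartheta$. By (13),

$$X^TX\binom I{\xi q}=\binom I{\xi q}\big(I+\vartheta x^Ty\big).$$

In every slice, the last factor has eigenvalues within $2p^4\vartheta$ of one. Hence $\binom I{\xi q}$ spans the dominant right singular subspace.

Write $Q=\binom{Q_1}{Q_2}$ and $\Delta=\operatorname{dist}(Q)$. The tensor $(-\xi q\ \ I)$ annihilates the dominant subspace, so $\|Q_2-\xi qQ_1\|\le1.1\Delta$. It follows that $\|Q_2\|\le0.21$ and $\|Q_1^{-1}\|\le1.1$. Therefore

$$\|\xi^{-1}Q_2Q_1^{-1}-q\|\le2\Delta/\xi\le\vartheta^{u-1}/5,$$

and Lemma 4 applies. ∎

In each proof below, $u$ is fixed and $b'$ is at least a fixed fraction of $b$. Choose a prime $p$ between $2^{b'/(100u)-1}$ and $2^{b'/(100u)}$, and draw the entries of $x$ and the $M_j$ uniformly.

By taking $C$ large, we make $p$ exceed any required fixed power of $nh$, while $\log p$ remains at least a fixed fraction of $b$. We always have $m\ge n/2$. Thus, for suitable $L,c,C$, every $c$-limited algorithm satisfies the assumptions of Theorem 3. Reading a word of $X$ reveals at most one entry of $x$ or of an $M_j$. Decoding the output requires no further reads.

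**Proof of the logarithmic bound in Theorem 1(b).** Take $b'=b$, $u=W$, and tensors $M_1,\dots,M_{W-1}$. Then (14) is a $W$-word tensor, with $2^{b/2}x$ stored in plane 1. It belongs to $\mathcal C(W,g)$. By Lemma 5, a successful output determines $q_1,\dots,q_{W-1}$.

Put $v_j=\lfloor W/(j+1)\rfloor$ and $H=\sum_{j=1}^{W-1}v_j$. Suppose the algorithm reads at most $(H-\frac12)n^2h$ words. For large $C$, this is at most $(H-\frac14)m^2h$. Every run then reads some $M_j$ at most $(v_j-\frac1{4W})m^2h$ times.

Theorem 3 with $\varepsilon=1/(4W)$, and a union bound over $j$, show that the success probability is at most $1/4$. This is a contradiction. Hence the number of passes exceeds

$$\frac{H-1/2}{W}\ge\sum_{d=1}^W\frac1d-2>\ln W-2.\qquad∎$$

**Proof of the remaining lower bounds in Theorem 1.** Take $b'=2\lfloor b/g\rfloor$, $u=\lfloor gW/2\rfloor$, and only $M_1$. The lower blocks of (14) fit in plane 1, as $2^{b-b'/2}x$ and $2^{b-b'}M_1^T$. For large $b$,

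$$\tau\le\vartheta^{0.98}\le\tfrac12\theta^{1/g}.$$

Also $\theta^W\le\vartheta^u$, so Lemma 5 applies to every successful output.

Apply Theorem 3 with $j=1$, $v=\lfloor gW/4\rfloor$ and $\varepsilon=1/16$. For large $C$, some run must make at least

$$(v-\tfrac18)n^2h\ge gWn^2h/8$$

reads of plane 1. This costs at least $g/8$ passes in general, and at least $gW/8$ passes when entries are read whole. ∎

**Proof of Theorem 2(b).** Take $b'=b$, $u=2v$, only $M_1$, and $p\ge(nh)^{a+1}$.

In one slice, let $P_{ii}$ be the diagonal entries of the output projector in the right singular basis. They sum to $R$. The excess squared error of this slice is therefore

$$\sum_{i\le R}\sigma_i^2(1-P_{ii})-\sum_{i>R}\sigma_i^2P_{ii}\ge(\sigma_R^2-\sigma_{R+1}^2)\sum_{i\le R}(1-P_{ii}).$$

The last sum is the sum of the squared sines of the principal angles. For (14), the factor in front of it is at least $1/2$. Thus (2) implies

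$$\operatorname{dist}(Q)^2\le2(nh)^{a+1}(p^3\theta)^{4v}\le p^{14v}\theta^{4v}\le\theta^{4v-1}/100.$$

By Lemma 5, the output determines $q_{2v-1}$.

For large $C$, a whole-entry algorithm with $v-\varepsilon$ passes reads $M_1$ at most $(v-\varepsilon/2)m^2h$ times. By Theorem 3, it succeeds with probability at most $\varepsilon/2<2/3$. ∎

**Lower bound in Theorem 4.** Take $m=n/2$, $\chi=0$, $b'=b$, $u=W$, and tensors $M_1,\dots,M_{W-1}$. Put

$$X=\begin{pmatrix}I&-M^T\\-M&I\end{pmatrix},\qquad F=\binom x0.$$

Then $X=X^T$ and $\|I-X\|\le p^3\theta\le\frac12\theta^{1/g}$. The event $x=0$ has probability $p^{-\mu}$ and can be ignored.

By (13), the solution is $\binom yq$, whose norm is at most $p^3$. Relative error $\theta^W$ therefore gives $q$ within $\theta^{W-1}/5$, and Lemma 4 recovers $q_1,\dots,q_{W-1}$.

The argument for Theorem 1(b) now forces more than $(H-\frac14)m^2h$ reads. Since $m^2=n^2/4$, this is at least $(\ln W-2)/4$ passes. ∎
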